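\documentclass[prl,aps,amsmath,amssymb,onecolumn,a4paper]{revtex4}

\begin{document}

\title{An exact trade-off between mixing and fixation in two-strategy evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In symmetric coordination and coexistence games, selection moves the fixation time and the mixing time in opposite directions. We ask whether a different game could escape this trade-off. We consider well-mixed populations with two strategies and any number of players per interaction, in the diffusion limit with fixed scaled mutation rate $\theta=N\mu>0$. Up to closure, we determine all possible combinations of the mixing rate $E$, the fixation rate $\lambda$ and the node of the slowest mixing mode. If the game is symmetric in the two strategies, the arithmetic-geometric mean of $\sqrt E$ and $\sqrt\lambda$ is at most $\sqrt{1+\theta}$, and this constant is sharp. If one rate of such a game has a large value $\Lambda$, the best possible value of the other is of order $\Lambda^{1+\theta}e^{-\pi\sqrt\Lambda}$. With $k$ players it is $\exp[-\Theta(\sqrt\Lambda+\Lambda/k^2)]$. For symmetric games we also prove a trade-off between the total variation mixing time and the mean fixation time, and an exponential bound for finite populations that does not require weak selection.
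\end{abstract}

\maketitle

Can selection make a population both fix quickly and equilibrate quickly? Without mutation, a finite population ends up with a single type, and the relevant scale is the fixation time \cite{Ewens,Antal}. With mutation it keeps changing, and the relevant scale is the mixing time, after which its distribution is close to the stationary one \cite{Levin}. These times belong to two different stochastic processes, and it is not evident that one should constrain the other.

Black, Traulsen and Galla \cite{Black} brought mixing times into evolutionary game dynamics. They studied a symmetric coexistence game and a symmetric coordination game, using numerics and a WKB approximation. In both games, stronger selection shortens one of the two times and lengthens the other. Later work treated switching between stable states \cite{DeVille} and mixing under neutral drift in structured populations \cite{McAvoy}. Ashcroft, Traulsen and Galla \cite{Ashcroft} related fixation to the first stage of relaxation under rare mutations, but saw no obvious connection to the mixing time itself in that limit. Two mathematical tools come close to our question. The duality between absorbing and reflecting diffusions \cite{Siegmund} relates mixing in one game to fixation in a different game. Exponential test functions \cite{Agmon,CGY} bound a single eigenvalue in terms of the weights of distant sets. To our knowledge, it has not been asked which pairs of time scales one and the same game can have.

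Here we answer this question for the asymptotic rates of two-strategy games in the diffusion limit. The main step is to combine the slowest mixing mode and the slowest fixation mode so that the payoffs cancel. This leaves a first-order differential inequality, which turns out to be the only constraint. We then discuss the number of players, the times themselves as opposed to the rates, and finite populations.

The population consists of $N$ individuals, $n$ of type $A$ and $N-n$ of type $B$. As in \cite{Black}, $n$ increases and decreases by one at rates
\begin{equation}\label{rates}
\begin{aligned}
T_n^+&=\frac{1-\mu}{2}[1+\beta\Delta\Pi(n)]\frac{n(N-n)}{N^2}+\frac\mu2\frac{(N-n)^2}{N^2},\\
T_n^-&=\frac{1-\mu}{2}[1-\beta\Delta\Pi(n)]\frac{n(N-n)}{N^2}+\frac\mu2\frac{n^2}{N^2}.
\end{aligned}
\end{equation}
Here $\Delta\Pi$ is the payoff advantage of $A$, $\beta$ is the intensity of selection and $\mu$ is the mutation rate. Throughout, time is measured in units of $2N^2$. For $N\to\infty$ with $N\beta$ and $\theta=N\mu$ fixed, the frequency $x=n/N$ follows the diffusion with generator \cite{Ewens}
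\begin{equation}
L_\theta=x(1-x)\partial_x^2+[x(1-x)s(x)+\theta(1-2x)]\partial_x ,
\end{equation}
where $s=\lim 2N\beta\Delta\Pi$. The boundaries carry no flux for $\theta>0$ and are absorbing for $\theta=0$. In a $k$-player game, $s$ is an arbitrary polynomial of degree at most $k-1$ \cite{Gokhale}. In Fisher's angle $z\in[0,\pi]$, given by $x=\sin^2(z/2)$, we have
\begin{equation}
L_\theta=\frac1{w_\theta}\partial_z w_\theta\partial_z,\qquad
w_\theta=e^{U}\sin^{2\theta-1}z,\qquad U(z)=\int_0^{x(z)}s(x')\,dx'.
\end{equation}
A $k$-player game is thus a cosine polynomial $U$ of degree at most $k$, up to an additive constant. We call it \emph{symmetric} if exchanging the strategies leaves it unchanged, $U(\pi-z)=U(z)$. The coexistence and coordination games of \cite{Black} are the positive and negative multiples of $\sin^2z$.

We fix $\theta>0$. The \emph{mixing rate} $E$ is the smallest positive eigenvalue of $-L_\theta$. This is the quantity that enters the formula $t_{\rm mix}(\varepsilon)=-E^{-1}\ln(2\varepsilon)$ of \cite{Black}. The \emph{fixation rate} $\lambda$ is the smallest eigenvalue of $-L_0$ with absorbing boundaries, so that without mutation the probability that both types survive decays as $e^{-\lambda t}$. Neutral drift has $E=2\theta$ and $\lambda=2$. The eigenfunction belonging to $E$ has a single zero $z_*$, the only initial state that does not excite the slowest mode. We write $\zeta=\min(z_*,\pi-z_*)$, so that $\zeta=\pi/2$ for symmetric games. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\theta$ unless stated otherwise.

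The constraint on these quantities involves the equation
\begin{equation}\label{ode}
Y'=S(Y)-\theta Y\cot z,\qquad Y(0)=0,\qquad S(Y)=\sqrt{(Y^2+E)(Y^2+\lambda)},
\end{equation}
which contains no payoffs. Let $[0,Z)$ be the maximal interval in $[0,\pi)$ on which its solution exists, and write $Z=Z(E,\lambda)$. Let ${\cal R}$ be the set of pairs $(E,\lambda)$ with $Z\geq\pi/2$.

\emph{Theorem 1.} The closure in $(0,\infty)^2\times(0,\pi/2]$ of the set of triples $(E,\lambda,\zeta)$ of all two-strategy games is given by
\begin{equation}\label{main}
\zeta\leq Z(E,\lambda).
\end{equation}
The closure in $(0,\infty)^2$ of the set of pairs $(E,\lambda)$ of symmetric games is ${\cal R}$. Moreover, every game satisfies $(\nu E,\lambda)\in{\cal R}$, where $\nu$ is the smaller of the stationary probabilities of $x<1/2$ and $x>1/2$.

The region ${\cal R}$ is invariant under exchanging $E$ and $\lambda$, at every mutation rate. To describe it, let $M$ be Gauss's arithmetic-geometric mean of $\sqrt E$ and $\sqrt\lambda$. This is the common limit obtained by repeatedly replacing two numbers by their arithmetic and geometric means.

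\emph{Theorem 2.} The region ${\cal R}$ contains all pairs with $M\leq1$. Every pair in ${\cal R}$, and hence every symmetric game, satisfies
\begin{equation}\label{agm}
M\leq\sqrt{1+\theta},\qquad\text{and in particular}\qquad E\lambda\leq(1+\theta)^2.
\end{equation}
Both constants are sharp. If one rate equals $\Lambda$, the largest value $\ell$ of the other within ${\cal R}$ obeys
\begin{equation}\label{tail}
\ln\ell=-\pi\sqrt\Lambda+(1+\theta)\ln\Lambda+O(1),\qquad\Lambda\to\infty .
\end{equation}

Both rates can therefore be large only if one strategy is almost never in the majority. At $\theta=1$, which corresponds to the mutation rate used in \cite{Black}, neutral drift gives equality in (\ref{agm}). At this mutation rate, every symmetric game that improves on one neutral rate must fall below the other.

We begin with some properties of Eq.~(\ref{ode}). It is the Volterra equation
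\begin{equation}\label{volterra}
Y(z)=\int_0^z\Big(\frac{\sin y}{\sin z}\Big)^{\theta}S(Y(y))\,dy .
\end{equation}
Since $S$ is increasing and locally Lipschitz, the Picard iterates started from zero increase to the unique solution. Hence $Z$ is non-increasing in $E$ and in $\lambda$. If $Z<\pi$, then $Y$ diverges at $Z$, where $1/Y$ obeys a smooth equation and crosses zero with slope $-1$. It follows that $Z$ is continuous in $(E,\lambda)$.

Next we put $u=\int_0^Ydy/S(y)$ and $h=Y/S(Y)$, so that
\begin{equation}\label{u}
u'=1-\theta h\cot z .
\end{equation}
By Gauss's formula $\int_0^\infty dy/S(y)=\pi/(2M)$ \cite{Borwein}, $Y$ diverges when $u$ reaches $\pi/(2M)$. With $\sigma=\sqrt E+\sqrt\lambda\geq2M$, differentiation gives
\[
\frac{dh}{du}=\frac{E\lambda-Y^4}{S^2},\qquad
\Big(\frac{dh}{du}\Big)^2=(1-\sigma^2h^2)\big(1-(\sqrt E-\sqrt\lambda)^2h^2\big).
\]
Thus $h$ rises from $0$ to $1/\sigma$ at $u=\pi/(4M)$ and falls back symmetrically, and $1-\sigma^2h^2\leq|dh/du|\leq(1-4M^2h^2)^{1/2}$. Integration from the end points yields
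\begin{equation}\label{h}
h\leq\frac{\sin(2Mu)}{2M}\leq u,\qquad\text{and}\qquad h\geq\frac{\tanh(\sigma u)}{\sigma}\quad\text{for }u\leq\frac{\pi}{4M}.
\end{equation}
In particular $u'\geq1-\theta u/z$. For $z<Z$ we conclude that
\begin{equation}\label{ubounds}
u\geq\frac z{1+\theta},\qquad\text{and}\qquad u\leq z\quad\text{if }z\leq\pi/2 .
\end{equation}
The first bound implies $Z\leq(1+\theta)\pi/(2M)$.

We also use the standard reduction of one-dimensional eigenvalue problems to Hardy inequalities \cite{Hardy}. For $0<m<\pi$ let
\[
E_-(m)=\inf_{f(m)=0}\frac{\int_0^mw_\theta f'^2}{\int_0^mw_\theta f^2},\qquad
\lambda_-(m)=\inf_{g(0)=0}\frac{\int_0^mw_0g'^2}{\int_0^mw_0g^2},
\]
and let $E_+(m)$, $\lambda_+(m)$ be their mirror images on $(m,\pi)$. Writing $f$ and $g$ as integrals of their derivatives gives $E_-=\|K\|^{-2}$ and $\lambda_-=\|K_0\|^{-2}$. The operators act on $L^2(0,m)$ and have kernels
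\begin{equation}\label{kernels}
K(z,y)=\sqrt{w_\theta(z)/w_\theta(y)},\qquad K_0(z,y)=\sqrt{w_0(y)/w_0(z)}\qquad(z<y),
\end{equation}
and zero for $z\geq y$. These kernels are square integrable for every bounded measurable $U$. By positivity, the minimizers satisfy $f,-f',g,g'>0$ on $(0,m)$, and any finite-energy eigenfunction with these signs is a minimizer. The functions $E_-$ and $\lambda_-$ are continuous and strictly decreasing in $m$, and they diverge as $m\to0$.

Let $z_0$ be the point at which the slowest fixation mode is maximal. Restricting the two modes to either side of $z_*$ and $z_0$, respectively, shows that
\begin{equation}\label{cross}
E=E_-(z_*)=E_+(z_*),\qquad\lambda=\lambda_-(z_0)=\lambda_+(z_0).
\end{equation}
Each pair of curves crosses exactly once. We use (\ref{cross}) to define $E$, $\lambda$ and $\zeta$ for all bounded measurable $U$.

\emph{Proof of Theorem 1, necessity.} We first show that every game satisfies
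\begin{equation}\label{half}
m\leq Z\big(E_-(m),\lambda_-(m)\big),\qquad0<m<\pi .
\end{equation}
For this step write $E,\lambda$ for $E_-(m),\lambda_-(m)$, and let $f,g$ be the minimizers. The positive functions $q=-f'/f$ and $p=g'/g$ obey
\begin{equation}\label{riccati}
\frac{q'}q=q+\frac Eq-U'-(2\theta-1)\cot z,\qquad
\frac{p'}p=-p-\frac\lambda p-U'+\cot z .
\end{equation}
The game drops out of the difference of these equations. Substituting $q=X\varrho$ and $p=\lambda\varrho/X$, with $X,\varrho>0$, we find
\begin{equation}\label{key}
X'+\theta X\cot z=\frac12\Big[\varrho\,(X^2+\lambda)+\frac{X^2+E}{\varrho}\Big]\geq S(X).
\end{equation}
Multiply by $\sin^\theta z$ and integrate. Because $X\geq0$, the function $X$ is a supersolution of (\ref{volterra}), so it dominates all Picard iterates and hence $Y$. As $X$ is continuous on $(0,m)$, this proves (\ref{half}).

We return to the rates of the full problem. After exchanging the strategies if necessary, $z_*\leq z_0$, so that $\lambda_-(z_*)\geq\lambda$. Then (\ref{half}) gives $\zeta\leq z_*\leq Z(E,\lambda)$.

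For the last assertion of the theorem, label the strategies so that $z_0\geq\pi/2$. Then $\lambda_-(\pi/2)\geq\lambda$. Extend the minimizer $f$ for $m=\pi/2$ by zero. By the Cauchy--Schwarz inequality, its stationary variance is at least $\nu$ times its stationary second moment. The variational principle for $E$ gives $\nu E\leq E_-(\pi/2)$, and (\ref{half}) gives $Z(\nu E,\lambda)\geq\pi/2$. $\square$

For the converse we need three ways of modifying $U$.

(a) A bounded measurable $U$ is the bounded, almost everywhere limit of the Fej\'er means of its cosine series. These are games, and they are symmetric if $U$ is. The kernels converge in Hilbert--Schmidt norm, so by (\ref{cross}) and strict monotonicity the triples $(E,\lambda,\zeta)$ converge.

(b) Suppose that $U=\gamma\ln\sin z+O(1)$ on $(0,m)$, with $m\leq\pi/2$ and $-2\theta<\gamma<2$. Replace $U(z)$ by the bounded function $U(\max(z,\delta))$. Uniformly in $\delta$, the squared kernels are bounded by a multiple of $(z/y)^{a}$, where $a=\min(2\theta-1,\,2\theta-1+\gamma,\,1,\,1-\gamma)>-1$. The kernels therefore converge in Hilbert--Schmidt norm as $\delta\to0$.

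(c) Rapid oscillations slow a diffusion down \cite{Lifson}. Add $\eta\chi_j$ to $U$, where $\chi_j={\rm sgn}\sin jz$, and let $D$ be multiplication by $e^{\eta\chi_j/2}$. Then $K$ becomes $DKD^{-1}$. As $j\to\infty$, the operators $D^{\pm2}$ tend weakly to $\cosh\eta$. Since $K$ is compact, $K^*D^2K\to(\cosh\eta)K^*K$ and $KD^{-2}K^*\to(\cosh\eta)KK^*$ in norm. Thus $\|DKD^{-1}\|\to(\cosh\eta)\|K\|$. The same argument applies to $K_0$, so in the limit both $E_-$ and $\lambda_-$ are divided by $\cosh^2\eta$.

\emph{Proof of Theorem 1, sufficiency.} Suppose first that $Z(E,\lambda)=\zeta$. We enforce equality in (\ref{key}) on $(0,\zeta)$ by choosing $X=Y$ and $\varrho^2=(Y^2+E)/(Y^2+\lambda)$. The resulting $p$ and $q$ solve both equations (\ref{riccati}) with
\begin{equation}\label{optimal}
U'=(1-\theta)\cot z+(E-\lambda)\,h\,(2-\theta h\cot z).
\end{equation}
The second term is bounded because $h\leq z$, so $U$ is of the form (b) with $\gamma=1-\theta$. Near $0$ we have $Y\sim\sqrt{E\lambda}\,z/(1+\theta)$, and hence $q\sim Ez/(1+\theta)$ and $p\sim(1+\theta)/z$. Near $\zeta$, the difference $q-(\zeta-z)^{-1}$ is bounded and $p\to0$. The functions $f=\exp(-\int q)$ and $g=\exp\int p$ thus have finite energy and the right signs. They also satisfy the boundary conditions: $w_\theta f'=g=0$ at $0$, and $f=g'=0$ at $\zeta$. Hence $E_-(\zeta)=E$ and $\lambda_-(\zeta)=\lambda$.

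If $Z(E,\lambda)>\zeta$, we first multiply both rates by a factor $\cosh^2\eta$ chosen so that $Z=\zeta$. This is possible because $Z$ is continuous and $Z\leq(1+\theta)\pi/(2M)$. In either case, (b) and (c) now provide a bounded $U$ on $(0,\zeta)$ for which $(E_-(\zeta),\lambda_-(\zeta))$ is arbitrarily close to $(E,\lambda)$. If $\zeta=\pi/2$, we extend $U$ by reflection and apply (a). This proves the statement about symmetric games.

If $\zeta<\pi/2$, we set $U(z)=-(z-\zeta)/\delta$ on $[\zeta,\pi-\delta]$ and $U(z)=U(\pi-\delta)+H$ on $(\pi-\delta,\pi)$. For $H=0$, the kernel defining $E_+(\zeta)$ tends to zero in Hilbert--Schmidt norm as $\delta\to0$, by dominated convergence. Thus $E_+(\zeta)\to\infty$. For fixed $\delta$ and $H\to\infty$, on the other hand, $E_+(\zeta)\to0$. For each small $\delta$ we can therefore choose $H$ with $E_+(\zeta)=E_-(\zeta)$. The node is then at $\zeta$, and the mixing rate is $E_-(\zeta)$.

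It remains to find the fixation rate as $\delta\to0$. Whatever the value of $H$, we have $\lambda_+(\pi-\delta)\to\infty$, since $U$ is constant on the last interval. Also $\lambda_+(\zeta)\to0$, since its kernel diverges on a fixed rectangle. Hence $\zeta<z_0<\pi-\delta$, and the fixation rate lies between $\lambda_-(\pi-\delta)$ and $\lambda_-(\zeta)$. The squared Hilbert--Schmidt norm of the part of $K_0$ with $\zeta<y<\pi-\delta$ is at most a $\delta$-independent multiple of
\[
\int_\zeta^{\pi-\delta}\frac{\delta+e^{-(y-\zeta)/\delta}}{\sin y}\,dy,
\]
which tends to zero. So the fixation rate tends to $\lambda_-(\zeta)$, and (a) completes the proof. $\square$

\emph{Proof of Theorem 2.} If $M\leq1$, then by (\ref{ubounds}) $u$ cannot reach $\pi/(2M)$ before $z=\pi/2$, so $Z\geq\pi/2$. Now let $Z\geq\pi/2$. By (\ref{u}) and (\ref{h}), the function $V=M\tan(Mu)$ is finite on $(0,\pi/2)$ and satisfies $V'\geq M^2+V^2-\theta V\cot z$. With $\omega=\sin^\theta z\cos^2z$ and $F=\omega\,(V-\tan z)$, this reads
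\[
F'\geq(M^2-1-\theta)\,\omega+F^2/\omega,\qquad F(0)=0 .
\]
If $M^2>1+\theta$, then $F>0$ and $(1/F)'\leq-1/\omega$ on $(0,\pi/2)$. This is impossible, because $1/\omega$ is not integrable at $\pi/2$. Since $(E\lambda)^{1/4}\leq M$, both bounds in (\ref{agm}) follow. For $E=\lambda=1+\theta$ the solution of (\ref{ode}) is $\tan z$, so both are sharp by Theorem~1.

For (\ref{tail}), the largest value $\ell$ has $Z=\pi/2$ by continuity, and $\ell\leq C/\Lambda$ by (\ref{agm}). In particular $\sigma=\sqrt\Lambda+O(\Lambda^{-1/2})$. Integrating (\ref{u}) gives
\begin{equation}\label{sum}
\frac\pi{2M}=\frac\pi2-\theta I,\qquad I=\int_0^{\pi/2}h\cot z\,dz .
\end{equation}
From $h\leq\min(z,1/\sigma)$ we get $\sigma I\leq\ln\sigma+C$, and hence $M\to1$. For $z\leq1/2$, Eqs.~(\ref{h}) and (\ref{ubounds}) then give $\sigma h\geq\tanh[\sigma z/(1+\theta)]$, so that $\sigma I\geq\ln\sigma-C$. Splitting Gauss's integral at $\sqrt\ell$ and $\sqrt\Lambda$ shows that $\pi/(2M)=\Lambda^{-1/2}[\tfrac12\ln(\Lambda/\ell)+O(1)]$. Inserting these estimates into (\ref{sum}) gives (\ref{tail}). $\square$

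The symmetry of ${\cal R}$ has a simple origin. The substitution
\begin{equation}\label{dual}
U\to2(1-\theta)\ln\sin z-U
\end{equation}
exchanges $K$ and $K_0$. This is an instance of the duality in \cite{Siegmund}. At $\theta=1$ it says that the mixing rate of a game equals the fixation rate of the game with all payoffs reversed. In particular, it exchanges the two examples of \cite{Black}.

These two-player examples lie far from the boundary of ${\cal R}$ when selection is strong. The next result shows how the cost of a fast rate decreases with the number of players.

\emph{Theorem 3.} Let $\ell_k$ be the supremum of $E$ over symmetric $k$-player games with $\lambda\geq\Lambda$. For all $k\geq2$ and all $\Lambda$ above a constant depending only on $\theta$,
\begin{equation}\label{players}
c\Big(\sqrt\Lambda+\frac\Lambda{k^2}\Big)\leq-\ln\ell_k\leq C\Big(\sqrt\Lambda+\frac\Lambda{k^2}\Big).
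\end{equation}
The same holds with $E$ and $\lambda$ exchanged.

Thus groups with of order $\Lambda^{1/4}$ players are necessary and sufficient to reach the exponent in (\ref{tail}) up to a constant factor.

\emph{Proof.} We work on $[0,\pi/2]$, where $E=E_-(\pi/2)$ and $\lambda=\lambda_-(\pi/2)$. For the lower bound we may assume $k^2\leq\sqrt\Lambda$, since otherwise (\ref{tail}) suffices. Let $\Omega=\max U-\min U$ and $\delta=1/(8k\sqrt{1+\Omega})$. Bernstein's inequality for trigonometric polynomials gives $|U''|\leq k^2\Omega$. Hence $U$ varies by less than one within distance $2\delta$ of any critical point. A tent function on $[\pi/2-\delta,\pi/2]$ shows that $E,\lambda\leq C\delta^{-2}$. It follows that $1+\Omega\geq c\Lambda/k^2\geq c\sqrt\Lambda\geq ck^2$. So $\Omega$ is large and $\delta^{-1}\leq C\Omega$.

Let $U$ be maximal at $z_+$ and minimal at $z_-$. These are critical points, and they are more than $4\delta$ apart. If $z_+<z_-$, take a test function $f$ that drops linearly from $1$ to $0$ on $[z_--\delta,z_-]$ and is constant on either side. If $z_-<z_+$, take $g$ rising in the same way from $0$ to $1$ on $[z_-+\delta,z_-+2\delta]$. In each case the numerator of the Rayleigh quotient is at most $\delta^{-C}e^{U(z_-)}$, and the denominator is at least $\delta^Ce^{U(z_+)}$. Thus $\min(E,\lambda)\leq e^{-\Omega/2}$, which proves the lower bound.

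For the upper bound let $J=\lfloor(k+6)/8\rfloor$, and use the Jackson-type polynomials
\[
\phi_j=\sin2z\,\Big(\frac{\sin2jz}{j\sin2z}\Big)^4,\qquad G=\Lambda\phi_J+\sqrt\Lambda\sum_{j=1}^J\phi_j .
\]
Then $U'=\pm G$ defines a symmetric game of degree at most $8J-6\leq k$. On $[0,\pi/2]$ we have $\phi_j\geq0$ and $\int\phi_j\leq C/j^2$, so $\Omega\leq C(\sqrt\Lambda+\Lambda/k^2)$. Comparing the kernels (\ref{kernels}) with the neutral ones shows that both rates are at least $ce^{-\Omega}$.

Moreover, $\phi_j\geq c\sin2z$ whenever $j\sin2z\leq1$. This gives $G\geq c\sqrt\Lambda$ wherever $\sin2z\geq\Lambda^{-1/2}$: use the first term of $G$ if $J\sin2z\leq1$, and the sum otherwise. For $U'=-G$ it follows that $K_0\leq Ce^{-c\sqrt\Lambda(y-z)}$. This convolution kernel has norm $O(\Lambda^{-1/2})$, so $\lambda\geq c\Lambda$. For $U'=G$ we get $K\leq C(z/y)^{\theta-1/2}e^{-c\sqrt\Lambda(y-z)}$. The part with $z\geq y/2$ is again bounded by a convolution kernel, and the rest has Hilbert--Schmidt norm $O(\Lambda^{-1/2})$. Hence $E\geq c\Lambda$. Replacing $\Lambda$ by $\Lambda/c$ finishes the proof. $\square$

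The rates describe the late stage of relaxation, and we now turn to the times themselves. Consider a symmetric game. Let $t_{\rm fix}$ be the mean fixation time from $x=1/2$ without mutation. With mutation, let $\tau$ be the time needed to reach $x=1/2$, and let $t_{1/2}$ be its mean from $x=0$. Finally, let $t_{\rm mix}$ be the time at which the total variation distance from stationarity, maximized over initial states, falls to $1/4$. As is familiar from birth-death chains \cite{Ding}, the last two times are comparable:
\begin{equation}\label{compare}
\tfrac12\,t_{1/2}\leq t_{\rm mix}\leq4\,t_{1/2}.
\end{equation}
To see the upper bound, run a trajectory from $x=0$ together with its mirror image, and merge them at time $\tau$. Any other trajectory meets one of them by then and can be made to follow it. The distance at time $t$ is thus at most ${\rm Prob}(\tau>t)\leq t_{1/2}/t$. For the lower bound, start from any $x<1/2$. By symmetry, the probability of being below $1/2$ at time $t$ is $\frac12+\frac12{\rm Prob}(\tau>t)$. Hence ${\rm Prob}(\tau>t_{\rm mix})\leq1/2$, and the Markov property gives $t_{1/2}\leq2t_{\rm mix}$.

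\emph{Theorem 4.} Every symmetric game satisfies
\begin{equation}\label{mean}
t_{1/2}\,t_{\rm fix}\geq\alpha_\theta^2,\qquad\alpha_\theta=\int_0^{\pi/2}\!dz\int_0^z\!dy\,\Big(\frac{\sin y}{\sin z}\Big)^\theta ,
\end{equation}
where for example $\alpha_1=\ln2$. If the smaller of the two times is $t\leq1$, the larger is at least
\begin{equation}\label{meanexp}
c\,t^{2+2\theta}\exp\frac{\pi^2}{4t}.
\end{equation}
The constant $\alpha_\theta^2$ is sharp. So is the constant $\pi^2/4$, whichever of the two times is the smaller.

By (\ref{compare}), no symmetric game has $t_{\rm mix}\,t_{\rm fix}<\alpha_\theta^2/2$.

\emph{Proof.} The backward equations give $t_{1/2}=\int_0^{\pi/2}P$ and $t_{\rm fix}=\int_0^{\pi/2}Q$, where $P=w_\theta^{-1}\int_0^zw_\theta$ and $Q=w_0\int_0^zw_0^{-1}$. These times are the squared Hilbert--Schmidt norms of $K$ and $K_0$. The game again cancels in the equation for the product $R=PQ$:
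\[
R'=P+Q-2\theta R\cot z,\qquad R(0)=0 .
\]
Since $P+Q\geq2\sqrt R$, we obtain $\sqrt{R(z)}\sin^\theta z\geq\int_0^z\sin^\theta y\,dy$. The Cauchy--Schwarz inequality then yields (\ref{mean}). Equality holds for $U=(1-\theta)\ln\sin z$, which is approximated by games through (b) and (a).

Next, $[\ln(R\sin^{2\theta}z)]'=1/P+1/Q$. By Cauchy--Schwarz, the integral of this expression over $[t,\pi/2]$ is at least $(\pi/2-t)^2/t$. Together with $R(t)\sin^{2\theta}t\geq ct^{2+2\theta}$ and $R(\pi/2)\leq t_{1/2}+t_{\rm fix}$, this proves (\ref{meanexp}). For sharpness, take $U=-bz$ on $[0,\pi/2]$ with $b\to\infty$. Then $t_{\rm fix}\leq\pi/(2b)$ and $t_{1/2}\leq Ce^{\pi b/2}\leq C\exp[\pi^2/(4t_{\rm fix})]$. The substitution (\ref{dual}) exchanges the two times, and (a) and (b) approximate both examples by games. $\square$

So far we have relied on the diffusion limit. The exponential bound on the rates also holds for the birth-death process itself, up to a power of $N$ and with no assumption of weak selection.

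\emph{Theorem 5.} Consider the process (\ref{rates}) with $N\geq4$ and $\mu=\theta/N\leq1/2$. Suppose that $\Delta\Pi(N-n)=-\Delta\Pi(n)$ and $|\beta\Delta\Pi|\leq\kappa<1$. Let $E$ be its spectral gap and $\lambda$ its fixation rate at $\mu=0$, with time in units of $2N^2$. Then, with $C$ depending only on $\theta$ and $\kappa$,
\begin{equation}\label{finite}
\min(E,\lambda)\leq N^C\exp\big[-\pi\sqrt{\max(E,\lambda)}\,\big].
\end{equation}

\emph{Proof.} We use exponential test functions in the manner of \cite{Agmon}, and allow constants to depend on $\kappa$. Let $\psi_n$ and $\psi^0_n$ be the detailed-balance weights with and without mutation, the latter on $0<n<N$. Let $\bar n$ be the largest integer below $N/2$, and put $r=\psi_{\bar n}/\psi_1$ and $r_0=\psi^0_{\bar n}/\psi^0_1$. Apart from the common factor $1-\mu$, mutation multiplies $T^+_n$ by $1+O(1/n)$ and $T^-_n$ by $1+O(1/(N-n))$. Hence $N^{-C}\leq r/r_0\leq N^C$. The test functions ${\rm sgn}(N/2-n)$ and $1_{0<n<N}$ give
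\begin{equation}\label{bottleneck}
E\leq CN^2r,\qquad\lambda\leq CN/r_0 .
\end{equation}
The test functions $\delta_{n,0}-\delta_{n,N}$ and $\delta_{n,1}$ give $E,\lambda\leq CN$.

Let $d_n=\sum_{j=2}^n[j(N-j)+\theta N/2]^{-1/2}$, so that $d_{\bar n}=\pi/2+O(N^{-1/2})$. We use test functions equal to $e^{\pm\gamma d_n}$ for $1\leq n\leq\bar n$. The total jump rate out of $n$ is at most $2n(N-n)+\theta N$, and $(e^a-e^b)^2\leq\frac12(a-b)^2(e^{2a}+e^{2b})$. The edges within $[1,\bar n]$ and their mirror images therefore contribute at most $\gamma^2$ to the Rayleigh quotient.

If $\lambda\geq1$, take $e^{\gamma d_n}$ with $\gamma=\sqrt\lambda-1$. Extend it evenly about $N/2$, constant across the centre and zero at $n=0,N$. Only the two outermost edges make a further contribution, so $(\lambda-\gamma^2)\psi^0_{\bar n}e^{2\gamma d_{\bar n}}\leq CN\psi^0_1$. This gives $r_0\leq CNe^{-\pi\sqrt\lambda}$.

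If $E\geq1$, take $e^{-\gamma d_n}$ with $\gamma=\sqrt E-1$. Give it the value $1$ at $n=0$ and extend it oddly about $N/2$. Only the central edges make a further contribution, so $(E-\gamma^2)\psi_1\leq CN^2\psi_{\bar n}e^{-2\gamma d_{\bar n}}$. This gives $1/r\leq CN^2e^{-\pi\sqrt E}$. Inserting these bounds into (\ref{bottleneck}) proves (\ref{finite}), which is trivial if both rates are below one. $\square$

Our results have limits. Theorems 1--4 concern the diffusion limit. Theorem~1 identifies a closure: for $\theta\neq1$ the optimal selection (\ref{optimal}) is singular at the boundary, and we only approximate it by games with many players. The total variation mixing time is controlled up to the factors in (\ref{compare}), and we have not found its exact joint range with $t_{\rm fix}$. The proofs also use that the state space is one-dimensional, so they do not cover structured populations or games with three or more strategies.

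In summary, the opposite trends reported in \cite{Black} reflect a constraint on all symmetric two-strategy games in well-mixed populations. In the diffusion limit, the possible mixing and fixation rates are determined by a single equation in which the payoffs do not appear, and the arithmetic-geometric mean of their square roots is at most $\sqrt{1+\theta}$. Larger interaction groups reduce the cost of speeding up one process, but they do not remove it. Selection can make both rates large only by keeping one of the two strategies almost permanently in the minority.

\end{document}
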